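\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Optimal convergence time, to second order, in the stochastic strategy minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find, to second order, how fast $N$ anonymous agents in the minority game can reach the state of minimum fluctuation. The agents follow a common strategy, know $N$, and have unlimited memory. Let $L=\log_2\log_2N$. If the attendance is announced exactly, the least possible mean time is $L-\frac12\log_2L+O(\log\log L)$ days. The strategy of Dhar, Sasidevan and Chakrabarti takes $L+O(1)$ days, so it can be beaten by an unbounded margin. We construct a strategy that does so, and prove the lower bound for all strategies. We also consider agents who learn only the majority side and a private guess of the excess crowd. The guesses are wrong by independent factors with a fixed unknown law, bounded away from zero and infinity. After five days of calibration these agents converge in mean time $L+O(1)$, whatever the bias. The active phase previously found for large bias can therefore be avoided, and exact knowledge of the excess is worth at most $(\frac12+o(1))\log_2L$ days.
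\end{abstract}

\maketitle

\section{Introduction}

In the minority game (MG)~\cite{CZ}, each of $N=2M+1$ agents picks one of two options, $A$ or $B$, every day. They cannot communicate, and those on the less crowded side win. If $N_A(t)$ agents pick $A$ on day $t$, the excess crowd is $\Delta(t)=|N_A(t)-N/2|-1/2$. The society is fully efficient when $\Delta(t)=0$, and we call the first such day $\tau$. We write $\lg=\log_2$ and $L=\lg\lg N$.

Random choice leaves an excess of order $\sqrt N$. If losers shift with a small fixed probability, the excess becomes of order one in about $\sqrt N$ days~\cite{RMK}. Dhar {\it et al.}~\cite{DSC} made the shifting probability proportional to the announced excess and reduced the time to order $\log\log N$. The same order occurs in load balancing~\cite{EM,BFG}, and Ref.~\cite{BFG} proves a lower bound of this order for its own protocols. The rule of Ref.~\cite{DSC} has remained the benchmark in later work~\cite{RD,B26}. It resembles interpolation search, which is asymptotically optimal for probing a sorted random table~\cite{YY}. In the MG, however, a day can be used to count any class of agents, so the possible strategies are much richer.

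Biswas {\it et al.}~\cite{BGC} asked whether the excess has to be known at all. They fed guesses into the same rule, and found a transition to an active, inefficient phase when the mean guess exceeds twice the true value. They also gave an annealing schedule which uses no guess and takes a time of order $\log N$.

Here we determine how far these times can be improved. A strategy is any rule, common to all agents, which may use $N$, the date, private random numbers and everything the agent has seen or done. The agents have no names. We prove three statements for $N\to\infty$.

First, suppose that after day $t$ agent $i$ learns only the majority side and a guess $G_{i,t}\Delta(t)$. The factors $G_{i,t}$ are independent, with a fixed common law supported in some interval $[1/\Gamma,\Gamma]$. This includes the uniform and the annealed guesses of Ref.~\cite{BGC}. One strategy, which depends neither on the law nor on $\Gamma$, achieves for every such law
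\begin{equation}
\E\tau\le L+O(1).
\label{r1}
\end{equation}
Second, if $N_A(t)$ is announced exactly, there is a strategy with
\begin{equation}
\E\tau\le L-\tfrac12\lg L+O(1).
\label{r2}
\end{equation}
Third, there is an absolute constant $C$ such that, uniformly over all strategies in either setting,
\begin{equation}
\Prob\left(\tau\le L-\tfrac12\lg L-\tfrac12\lg\lg L-C\right)\to0 .
\label{r3}
\end{equation}
Equations~(\ref{r2}) and (\ref{r3}) fix both the leading term and the first correction of the optimal time with exact announcements. We know of no earlier result on this correction.

Section~\ref{sec:2} describes the two strategies and proves Eqs.~(\ref{r1}) and (\ref{r2}). Section~\ref{sec:3} proves Eq.~(\ref{r3}), using four estimates established in the Appendix. Section~\ref{sec:4} discusses the results. Throughout, $N$ is large and $C$ denotes an absolute constant that may change from line to line.

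\section{Strategies of the agents}\label{sec:2}

In Ref.~\cite{DSC} the agents start with fair coins. Afterwards the minority stays, and each member of the majority shifts with probability
\begin{equation}
p_+=\frac{\Delta}{M+\Delta+1}.
\label{dsc}
\end{equation}
We first show that this rule takes $L+O(1)$ days, in a form that tolerates small errors.

Suppose that members of the majority shift independently, and that the number $S$ who shift has mean $\lambda$ with $|\lambda-\Delta|\le\epsilon\Delta$, where $\epsilon=O(N^{-1/15})$. The new excess is $\Delta-S$ or $S-\Delta-1$, so it is at most $|\Delta-S|$. Since the variance of $S$ is at most $\lambda$,
\[
\E|\Delta-S|\le\epsilon\Delta+\sqrt{(1+\epsilon)\Delta}.
\]
For $\Delta\ge2$ this is at most $3\Delta/4$. For $\Delta=1$ we have $\E|1-S|\le\lambda-1+2e^{-\lambda}\le3/4$. By Jensen's inequality the mean excess $m$, which starts below $\sqrt N$, therefore obeys
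\begin{equation}
m(t+1)\le\min\left\{\tfrac34m(t),\ \epsilon m(t)+\sqrt{2m(t)}\right\}.
\label{mean}
\end{equation}
While $m>N^{1/15}$, each day multiplies it by $O(N^{-1/30})$, so this stage lasts $O(1)$ days. After that $m(t+1)/4\le\sqrt{m(t)/4}$, and $m\le8$ within $\lceil L\rceil$ more days. Hence
\begin{equation}
\Prob\big(\tau>L+O(1)+j\big)\le8(3/4)^j .
\label{tail}
\end{equation}

The rule (\ref{dsc}) is no faster than this. Put $\beta_j=2^{2^j-2j}$ for $j\ge3$. If $\Delta\ge\beta_{j+1}$, then $S$ is binomial with variance at least $\beta_{j+1}/2$. The next excess is then below $\beta_j$ with probability $O(\beta_j/\sqrt{\beta_{j+1}})=O(2^{-j})$. The first excess is below $\beta_{\lfloor L\rfloor-1}$ with probability $O(4^{-L})$. Thus $\Prob(\tau\le L-j)=O(2^{-j})$, and the rule has $\E\tau=L+O(1)$.

In both strategies below, probabilities are truncated to $[0,1]$, and everyone stays put once $\Delta=0$.

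\subsection{Guessing the excess crowd with an unknown bias}

Let $g=\E G_{i,t}$. An agent would like to divide its guess by $g$, but it has too few samples to estimate $g$ accurately. It is enough, however, for each agent to hold a private weight whose {\it population average} is close to $1/g$. The crowd can produce such weights, because the unknown law cancels in the mean difference of the logarithms of two guesses. (Comparing the feedback at two nearby loads is also used in Ref.~\cite{DLM}, for noisy binary signals.)

\subsubsection{Calibration}

Put $h=N^{-1/15}$. An agent {\it displays} a number $u$ by choosing $A$ with probability $1/2+h^3u$. Write $v_t=\Delta(t)/(h^3N)$. On dividing its guess by $h^3N$, agent $i$ obtains the reading $Y_{i,t}=v_tG_{i,t}$. Suppose the displayed numbers are independent and identically distributed, with positive mean and with $|u|\le h^{-3}/2$. By Hoeffding's inequality the attendance is within $N^{3/5}$ of its mean, except with probability $2\exp(-2N^{1/5})$. Then
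\begin{equation}
v_t=\E u+O(h^3).
\label{display}
\end{equation}
In this subsection the implied constants may depend on $\Gamma$.

On day 1 everyone chooses $A$. Since $\Delta(1)=M$, agent $i$ learns $G_{i,1}$. On days 2, 3 and 4 it displays $G_{i,1}$, $G_{i,1}+h$ and $G_{i,1}+2h$. So $v_2,v_3,v_4$ equal $g,g+h,g+2h$ up to $O(h^3)$. On day 5 it displays
\[
u_i=\frac{2\ln Y_{i,3}-\ln Y_{i,2}-\ln Y_{i,4}}{h^2}=O(h^{-2}).
\]
The choices on days 2--4 did not use the guesses of those days. Given $v_2,v_3,v_4$, the $u_i$ are therefore independent and identically distributed, with mean
\[
\frac{2\ln v_3-\ln v_2-\ln v_4}{h^2}=\frac1{g^2}+O(h).
\]
Thus $v_5=g^{-2}+O(h)$. Agent $i$ keeps the weight $W_i=Y_{i,5}$. Given $v_5$, the weights are independent and bounded, and have mean $1/g+O(h)$.

\subsubsection{Dynamics after calibration}

On day 6 the agents toss fair coins. From then on, a member of the majority shifts with probability
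\begin{equation}
p_{+,i}=\frac{W_i\,G_{i,t}\Delta(t)}{M}.
\end{equation}
Except with probability $\exp(-N^{\Omega(1)})$, the calibration succeeds, $\Delta(6)\le hN$, and the weights on each side sum to $(1+O(h))M/g$ on day 6. As long as at most $hN$ shifts have occurred, these sums keep that form and no probability is truncated. Averaging over the fresh factors $G_{i,t}$, the shifts are independent and $\lambda=(1+O(h))\Delta$.

Stop the process, and count its excess as zero, if the above event fails or once more than $hN$ shifts have occurred. Equations~(\ref{mean}) and (\ref{tail}) apply to the stopped process. Its expected total number of shifts is at most $2\sum_tm(t)\le8\sqrt N$, so it is stopped with probability $O(1/(h\sqrt N))$. If $\Delta\ne0$ after $\lceil\lg N\rceil$ days, the agents start again from day 1. This has probability $N^{-\Omega(1)}$ and adds $o(1)$ to the mean time. Equation~(\ref{r1}) follows.

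\subsection{Keeping a reserve crowd}

Now let the attendance be announced exactly. The rule (\ref{dsc}) spends about $\frac12\lg L$ days on bringing the excess from $2^{\sqrt L}$ down to zero. One day would suffice if the agents had small reserve groups of exactly known sizes. Counting those groups one at a time would take too long. We instead hide them in the large attendances of the early days, and recover all their sizes with one extra day. Reading many small numbers from one linear combination is an idea from coin weighing~\cite{Lin}. We also use the known fact that a triangular $0/1$ matrix can have an exponentially large inverse~\cite{GS}.

\subsubsection{The reserve}

Put $p=\lfloor\sqrt L/3\rfloor$ and $n=4p^2+2\le L/2$. At the start each agent independently joins at most one of the groups $Z_1,\dots,Z_{2p}$. The probabilities are chosen so that the size $z_j$ of $Z_j$ has mean $1$ for $j\le p$, and mean $(p/8)(3/2)^{j-p-1}$ for $j>p$. The first $p$ sizes are within total variation distance $p^2/N$ of independent Poisson variables. So, by Chernoff bounds, the following hold except with probability $e^{-\Omega(p)}$. At least $p/4$ of the first $p$ groups are singletons, the last $p$ sizes are within ten percent of their means, and every $z_j$ is less than $2^p$.

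Assume this from now on. Unions of singletons realize every size up to $z_{p+1}$. If the groups before $Z_j$ realize every size up to $z_j$, then with $Z_j$ they realize every size up to $2z_j$, and $2z_j\ge z_{j+1}$ for $j>p$. Hence every integer between $0$ and $(3/2)^p$ is the size of a union of groups.

The remaining agents are called ordinary. Each holds a {\it provisional} side, which need not be the side it attends. Let $V_t$ be the number whose provisional side is $A$ after step $t$. They aim at $M'=M-\lfloor(3/2)^p/2\rfloor$.

In step 1 the provisional sides are chosen by fair coins. Only those provisionally on $A$ attend $A$, so $V_1$ becomes known. Before step $t\ge2$ there is a public estimate $\hat V_{t-1}$, with $\hat V_1=V_1$. Put $D=\hat V_{t-1}-M'$. Consider the ordinary agents who have never changed their provisional side, and whose side is $A$ if $D>0$, or $B$ if $D\le0$. Each of them changes it with probability $2|D|/N$. Call the set of those who do so $X_t$, and its size $x_t$. These sets are disjoint.

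\subsubsection{Counting the reserve}

For $2\le t\le n$, step $t$ takes place on day $t$. Option $A$ is then attended by $X_t$, by every $X_s$ with $2\le s<t$ and $t-s$ odd, and by $Z_j$ if $t=n-2pj$. Everyone else attends $B$. Ignoring the reserve, the agents compute
\[
\hat x_t=N_A(t)-\hat x_{t-1}-\hat x_{t-3}-\cdots,\qquad
\hat V_t=\hat V_{t-1}-\mathrm{sgn}(D)\,\hat x_t ,
\]
where terms $\hat x_s$ with $s<2$ are zero. Let $\zeta_t$ be the number of reserve agents at $A$ on day $t$. The errors $e_t=\hat x_t-x_t$ satisfy $e_t+e_{t-1}+e_{t-3}+\cdots=\zeta_t$. With Fibonacci numbers $F_1=F_2=1$,
\[
(1+y+y^3+y^5+\cdots)^{-1}=1+\sum_{i\ge1}(-1)^iF_iy^i .
\]
Therefore $e_t=\zeta_t+\sum_{i\ge1}(-1)^iF_i\zeta_{t-i}$. In particular,
\begin{equation}
e_n=\sum_{j=1}^{2p}F_{2pj}\,z_j,\qquad
|\hat V_t-V_t|\le n\cdot2p\cdot2^{p}\cdot2^{n}\le2^L .
\label{fib}
\end{equation}

On day $n+1$ only $X_n$ attends $A$. This reveals $x_n$ and hence $e_n$. Since $F_{2p(j+1)}\ge2^pF_{2pj}$ and $z_j\le2^p-1$, the first $j$ terms of the sum total less than $F_{2p(j+1)}$. Successive division, starting from the top, therefore recovers every $z_j$. All the errors are now known, and the agents replace $\hat V_n$ by $V_n$. Each later step $t$ takes place on day $t+1$, with only $X_t$ attending $A$, so that $\hat V_t=V_t$.

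\subsubsection{Time of convergence}

Let $t_*=\lceil L-\lg(p/2)\rceil$. We claim that, with probability $1-O(1/L)$,
\begin{equation}
|V_t-M'|\le w_t:=25L^2N^{2^{-t}}\qquad(1\le t\le t_*).
\label{w}
\end{equation}
For $t=1$ this follows from Chebyshev's inequality. Suppose that the steps before $t$ have gone as described here. The estimate used in step $t$ can be wrong only if $t\le n\le L/2$, and then its error is at most $2^L\le N^{2^{-t}}$. So $|D|\le2w_{t-1}$. The number of agents eligible to change is $N/2+O(N^{3/5})$. Hence $x_t$ has mean within $\sqrt{|D|}$ of $|D|$, and variance at most $2|D|$. With probability at least $1-L^{-2}$,
\[
\big|x_t-|D|\big|\le3L\sqrt{|D|}\le22L^2N^{2^{-t}}.
\]
Adding the error of the estimate gives Eq.~(\ref{w}). Also $x_t\le3w_{t-1}$, so the total number of changes stays below $N^{3/5}$. This completes the induction.

Finally, $w_{t_*}\le25L^22^{p/2}\le\lfloor(3/2)^p/2\rfloor$, so that $0\le M-V_{t_*}\le(3/2)^p$. On day $t_*+2$, option $A$ is attended by those provisionally on $A$ and by the lexicographically first union of reserve groups of size $M-V_{t_*}$. The excess is zero. If anything has failed, the agents start the rule (\ref{dsc}) afresh, which adds $O(1/L)\cdot O(L)$ to the mean time. Since $t_*=L-\frac12\lg L+O(1)$, this proves Eq.~(\ref{r2}).

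\section{Limit on all strategies}\label{sec:3}

It suffices to treat exact announcements, since agents who know $N_A(t)$ can simulate guesses. Collect all the private randomness of agent $i$ into a seed $\omega_i$. The seeds are independent, with a common law $\mu$. For a function $f$ of the seed put $n(f)=\sum_if(\omega_i)$, and write $n(E)$ when $f$ is the indicator of a set $E$. The {\it mass} of $E$ is $N\mu(E)$.

A strategy selects on day $t$ a $0/1$ function $q_t$, determined by the history $a_1,\dots,a_{t-1}$, and the attendance is $a_t=n(q_t)$. We define $q_t$ arbitrarily on impossible histories, and set $q_0=1$ and $a_0=N$. In this section and the Appendix we round $L$ down to an integer, and put
\[
\kappa=\lceil\sqrt{L\lg L}\,\rceil,\quad
\Lambda=2^{L^2},\quad R=2^{L^4},\quad
\delta=\frac1{8L},\quad T=\lfloor L-\lg\kappa-C_0\rfloor ,
\]
where $C_0$ is a large constant. We may assume that the agents stay put once $\Delta=0$. Then $\tau\le T$ is the event $|n(q_T)-N/2|=1/2$, which we call {\it success}. We must show that its probability tends to zero.

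The idea is to follow the final function $q_T$ backwards in time. If its count was predictable up to $k$ agents after day $t$, then it must have been predictable up to about $2^{O(\kappa)}k^2$ agents a day earlier.

\subsection{Predictable and unpredictable crowds}

Let $\dist_t(f)$ be the least mass of a set outside which $f$ is a linear combination of $q_0,\dots,q_t$. The reserve groups show that a count can be known exactly even when this distance is large. We therefore need a finer notion.

Call a $0/1$ function $f$ {\it $k$-free at time $t$} if there are a positive integer $b\le\Lambda$ and a probability measure $\nu$, with $2bk\,\nu\le N\mu$, having the following property. For $b$ independent samples from $\nu$, every rule that predicts the sum of $f$ from the sums of $q_0,\dots,q_t$ errs with probability at least $\delta$. This depends on the functions $q_0,\dots,q_t$, but not on the answer $a_t$.

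The following facts are proved in the Appendix.

\medskip
\noindent{\bf (i)} Let $\rho\ge L^3$, and let $E$ be a set of mass at most $\rho$ determined by $a_1,\dots,a_T$. Then $\Prob(n(E)>8\rho)\le e^{-\rho}$.

\medskip
\noindent{\bf (ii)} Let $k\ge L^{10}$ be an integer and $K\ge1$. Suppose that some histories $a_1,\dots,a_t$ specify a number $z$ and a function $f$ that is $k$-free at time $t$. With both events restricted to these histories,
\[
\Prob\big(|n(f)-z|\le K\big)\le\frac{CLK}{\sqrt k}\,
\Prob\big(|n(f)-z|\le K+\Lambda k\big)+e^{-\sqrt k}.
\]

\noindent{\bf (iii)} Take at most $2L$ functions with values $0,1$, none of them $k$-free at time $t$, and an integer $2\le b\le\Lambda$. Outside some set of mass at most $8Lbk$, their rank modulo the span of $q_0,\dots,q_t$ is at most $C_1L\lg L/\lg b$. Here $C_1$ is an absolute integer constant.

\medskip
\noindent{\bf (iv)} Let $m\le2L$ and $\rho>0$. Take more than $2^m$ functions with values $0,1$, any two of which differ on mass greater than $L^3\rho$. Then some $m$ of them are linearly independent outside every set of mass at most $\rho$.

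\medskip
Taking $b=\Lambda$ in (iii) makes the rank zero. Thus
\begin{equation}
f\text{ is not $k$-free at time $t$}\quad\Longrightarrow\quad\dist_t(f)\le\Lambda^2k .
\label{dist}
\end{equation}
Call a family of $0/1$ functions {\it $\rho$-thin at time $t$} if any $2L$ or fewer members have rank at most $\kappa$ modulo $q_0,\dots,q_t$, outside some set of mass at most $\rho$. The functions with $\dist_t(f)\le\sigma$ form a $2L\sigma$-thin family. By (iii) with $b=2^{C_1\kappa}$, the functions that are not $k$-free form a $2^{(C_1+1)\kappa}k$-thin family.

\subsection{Progress in one day}

Call day $t\ge1$ {\it redundant} if there are integers $c_0,\dots,c_t$ with $|c_s|\le\Lambda$, $c_t\ne0$ and $|\sum_sc_sa_s|\le R$. Let $r$ be the number of redundant days up to $T$.

Fix $1\le t\le T$, $\rho\ge L^3$ and an integer $k\ge L^{10}$. Let $\mathcal F$ be a family determined by $a_1,\dots,a_{t-1}$. Suppose that it is $\rho$-thin at time $t$, and that all its members are $k$-free at time $t-1$. We show that
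\begin{align}
\Prob(\text{success},\ q_T\in\mathcal F)&\le2^{3L}\rho/\sqrt k+1/\Lambda,
\label{coarse}\\
\Prob(\text{success},\ q_T\in\mathcal F,\ r\le\kappa)&\le2^{3\kappa}\rho/\sqrt k+1/\Lambda
\qquad\text{if }\rho,k\le2^{L^3}.
\label{fine}
\end{align}

Choose a maximal subfamily of $\mathcal F$ whose members differ pairwise on mass greater than $L^3\rho$, and call them centers. By thinness, no $t+\kappa+2$ centers are independent outside every set of mass at most $\rho$. So by (iv) there are at most $2^{2L}$ centers. Let $U(K)$ be the number of centers $f$ with $|n(f)-N/2|\le K$, and take $K=9L^3\rho$.

If $q_T\in\mathcal F$, it differs from some center on mass at most $L^3\rho$. By (i), success then implies $U(K)\ge1$, apart from an event of probability at most $e^{-L^3}$. Applying (ii) to each center gives
\begin{equation}
\Prob(\text{success},\ q_T\in\mathcal F)\le\frac{CL^4\rho}{\sqrt k}\,\E\,U(K+\Lambda k)+\frac1\Lambda .
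\label{centers}
\end{equation}
Since $U\le2^{2L}$, Eq.~(\ref{coarse}) follows.

For Eq.~(\ref{fine}), replace $\mathcal F$ by the empty family whenever more than $\kappa$ days before $t$ are redundant. Put $m=2\kappa+3$. For every choice of $m$ centers, fix an exceptional set $E$ given by thinness. There are at most $2^{4L^2}$ choices. By (i), all these sets satisfy $n(E)\le8\rho$, except with probability $2^{4L^2}e^{-L^3}$. We claim that in this case $U(K+\Lambda k)\le2^m$.

Otherwise (iv) gives centers $f_1,\dots,f_m$, all counted by $U(K+\Lambda k)$, that are independent outside their set $E$. From the list $q_0,\dots,q_t$ delete $q_t$ and the functions of the earlier redundant days. Outside $E$, the rank of the $f_l$ modulo the remaining list is at most $2\kappa+1=m-2$. So there is a relation
\[
\sum_l\alpha_lf_l=\sum_sc_sq_s\quad\text{outside }E,\qquad
\sum_l\alpha_l=0,\qquad\alpha\ne0,
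\]
which uses only the remaining $q_s$. This is a linear system with coefficients $0,\pm1$ in at most $4L$ unknowns. By Cramer's rule we may take $\alpha$ and $c$ integral with entries at most $(4L)!$ in absolute value, so that their absolute values sum to at most $\Lambda$. Independence of the $f_l$ gives $c\ne0$. Summing the relation over the agents, and using $\sum_l\alpha_l=0$, we get
\[
\Big|\sum_sc_sa_s\Big|\le\Lambda(K+\Lambda k+8\rho)\le R .
\]
Let $s$ be the last index with $c_s\ne0$. It is not $0$, because $N>R$. So day $s$ is redundant, although such days were deleted. This proves the claim. Hence $\E\,U(K+\Lambda k)\le2^{2\kappa+4}$, and Eq.~(\ref{centers}) gives Eq.~(\ref{fine}).

\subsection{Total time}

Every statement in this subsection holds on the event of success, apart from events of total probability $o(1)$. Write $d_t=\dist_t(q_T)$, so that $d_T=0$. If $q_T$ were constant outside mass $N/20$, then (i) would put $n(q_T)$ outside the interval $(0.4N,0.6N)$. Hence $d_0>N/20$.

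\subsubsection{Large scales}

For each $t$ and each power of two $\sigma\in[\Lambda,2N]$, apply Eq.~(\ref{coarse}) to
\[
\mathcal F=\{f:\ \dist_t(f)\le\sigma,\ \dist_{t-1}(f)>\Lambda^3\sigma^2\}.
\]
Here $\rho=2L\sigma$, and Eq.~(\ref{dist}) allows $k=\Lambda\sigma^2$. There are $O(L2^L)$ pairs $(t,\sigma)$, and each contributes probability at most $2^{O(L)}/\sqrt\Lambda$. Therefore $d_{t-1}\le\Lambda^4\max(d_t,\Lambda)^2$ for every $t$. For $\Theta\ge\Lambda$ define $y_t(\Theta)=\lg[\Lambda^4\max(d_t,\Theta)]$. Then
\begin{equation}
y_{t-1}(\Theta)\le2y_t(\Theta),\qquad y_0(\Theta)\ge\lg N\ge2^L .
\label{double}
\end{equation}

\subsubsection{Number of redundant days}

A given coefficient vector can make day $t$ redundant only if $a_t$ falls within $R$ of a value fixed by the earlier history. There are $2^{O(L^3)}$ such vectors. By (ii), the probability that some day $t$ is redundant while $q_t$ is $R^3$-free at time $t-1$ is at most $2^{O(L^3)}/\sqrt R=o(1)$.

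By Eq.~(\ref{dist}), every redundant day therefore has $\dist_{t-1}(q_t)\le R^4$. On such a day $d_{t-1}\le d_t+R^4$, and so $y_{t-1}(R^4)\le y_t(R^4)+1$. Since $y_T(R^4)=4L^4+4L^2$, Eq.~(\ref{double}) gives $2^L\le2^{T-r}\cdot5L^4$. Hence $r\le\lg(5L^4)\le\kappa$.

\subsubsection{Small scales}

Put $C_2=2C_1+10$ and $k_j=2^{C_2\kappa(2^{j+1}-1)}$, so that $k_{j+1}=2^{C_2\kappa}k_j^2$. Let $J=\lfloor\lg(L^2/\kappa)\rfloor$. Then $k_J\le\Lambda^{2C_2}$.

For $0\le j<J$, consider the functions that are not $k_j$-free at time $T-j$, but are $k_{j+1}$-free at time $T-j-1$. Equation~(\ref{fine}) applies with $\rho=2^{(C_1+1)\kappa}k_j$ and $k=k_{j+1}$. Its right side is $2^{-\kappa}+1/\Lambda$, and the sum over $j$ is $o(1)$. So $q_T$ lies in none of these families.

The function $q_T$ is not $k_0$-free at time $T$, since its sum is one of the observed sums. By induction it is not $k_J$-free at time $T-J$. Equation~(\ref{dist}) now gives $y_{T-J}(\Lambda)\le(2C_2+6)L^2$, and Eq.~(\ref{double}) gives
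\[
2^L\le2^{T-J}(2C_2+6)L^2\le(4C_2+12)\,\kappa\,2^T .
\]
This is false if $C_0>\lg(4C_2+12)$. Success therefore has probability $o(1)$, which proves Eq.~(\ref{r3}). The bound is uniform over strategies. By conditioning, it also holds if the agents share public random numbers.

\section{Summary and Discussions}\label{sec:4}

With exact announcements, the least mean time to full efficiency is
\[
\lg\lg N-\left(\tfrac12+o(1)\right)\lg\lg\lg N .
\]
The coefficient $1/2$ has a simple origin in the construction. The early days can carry about $L$ hidden bits, and a reserve that can cancel any $p$-bit excess takes about $p^2$ bits to describe. The agents can thus skip the last $\lg p\approx\frac12\lg L$ days of the rule (\ref{dsc}). The lower bound shows that no other use of memory improves the coefficient.

For the question of Ref.~\cite{BGC}, independent guesses with a fixed unknown law in $[1/\Gamma,\Gamma]$ are as good as exact knowledge to leading order. The transition at mean guess factor $2$ belongs to the uncalibrated rule. Five days of calibration remove it, for large $N$.

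Both strategies are cooperative. We have not shown them to be stable against cheaters, and they accept very unbalanced attendance before they converge. The saving in Eq.~(\ref{r2}) is asymptotic, and we do not claim it for populations of realistic size. Two questions remain open. One is whether the gap of $\frac12\lg\lg L$ between Eqs.~(\ref{r2}) and (\ref{r3}) can be closed. The other is whether agents with noisy guesses can also save the $\frac12\lg L$ days.

\appendix
\section{Proofs of the four estimates}

\subsection*{Proof of (i)}

Put $j=\lceil8\rho\rceil$. Fix $j$ agents, and condition on the seeds of all the others. Given the earlier answers, each answer has at most $j+1$ possible values, so at most $(j+1)^T$ histories can occur. For each of them, the $j$ seeds all lie in the corresponding set $E$ with probability at most $(\rho/N)^j$. Summing over the choices of $j$ agents,
\[
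\Prob(n(E)\ge j)\le(j+1)^L\rho^j/j!\le(j+1)^L(e/8)^j\le e^{-\rho}.
\]

\subsection*{Proof of (ii)}

We use the Kolmogorov--Rogozin inequality~\cite{Rog} in the following form. If independent integer random variables have largest atoms $\pi_1,\pi_2,\dots$, then every atom of their sum is at most $C[\sum_l(1-\pi_l)]^{-1/2}$.

Fix a history $\eta=(\eta_1,\dots,\eta_t)$ that specifies $f$ and $z$. This also fixes $q_0,\dots,q_t$, $b$ and $\nu$. Write $\mu=\gamma\nu+(1-\gamma)\nu'$, with $\gamma=2bk/N$ and $\nu'$ a probability measure. Generate the seeds by drawing base seeds from $\nu'$ and then overwriting each, independently with probability $\gamma$, by a sample from $\nu$. Divide the first $bk$ overwritten agents into $k$ groups of size $b$.

Call a group undecided if the conditional law of its $f$-sum, given its sums of $q_0,\dots,q_t$, has no atom above $1-\delta/2$. Since $f$ is $k$-free, this has probability at least $\delta/2$. Call the outcome bad if fewer than $bk$ agents are overwritten, or fewer than $\delta k/4$ groups are undecided. By Chernoff bounds, this has probability at most $2e^{-\delta k/16}$.

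Condition on the set of overwritten agents, on all seeds outside the groups, and on the $q$-sums of each group. These data decide whether the history is $\eta$ and whether the outcome is bad. The $f$-sums of the groups remain independent. If the outcome is not bad, every atom of $n(f)$ is therefore at most $CL/\sqrt k$. Moreover $n(f)$ is confined to an interval of length $bk$. So if $|n(f)-z|\le K$ is possible, then $|n(f)-z|\le K+\Lambda k$ is certain. Averaging, and summing over $\eta$, gives the main term of (ii).

It remains to bound $\sum_\eta\Prob(\text{history }\eta,\ \text{bad})$. Say that $\eta$ is $j$-close to a list of $N$ seeds if $|n(q_s)-\eta_s|\le j$ for all $s\le t$, with the $q_s$ prescribed by $\eta$. Choosing $\eta_1,\eta_2,\dots$ in turn shows that at most $(2j+1)^L$ histories are $j$-close to any given list.

If the history is $\eta$ and exactly $j$ seeds were overwritten, then $\eta$ is $j$-close to the base list. That list is independent of $j$ and of badness. A second, independent overwriting of the base list changes at most $4bk$ seeds with probability at least $1/2$, and it produces a list with law $\mu^N$. Thus
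\[
\Prob(\eta\text{ is $j$-close to the base list})\le
2\mu^N\big(\eta\text{ is $(j+4\Lambda k)$-close}\big).
\]
The measure on the right does not depend on $\eta$. The sum to be bounded is therefore at most
\[
\sum_j2(2j+8\Lambda k+1)^L\max_\eta\Prob(\text{bad},\ j\text{ overwritten}).
\]
The maximum is always at most $2e^{-\delta k/16}$. For $j\ge16\Lambda k$ it is also at most $(2\Lambda k)^j/j!\le e^{-j}$. The total is at most $(C\Lambda k)^{L+1}e^{-\delta k/16}$, which is below $e^{-\sqrt k}$ for $k\ge L^{10}$.

\subsection*{A random basis}

Both remaining proofs use the following construction. Let $P$ map seeds to $\{0,1\}^\ell$, and let $s>0$. Start with $V=\mathbb R^\ell$. As long as some proper subspace $V'\subset V$ makes the mass of $\{P\in V\setminus V'\}$ less than $s$, replace $V$ by $V'$. At the end, $\{P\notin V\}$ has mass at most $\ell s$.

Let $d=\dim V$. Choose seeds $\xi_1,\dots,\xi_d$ in turn. The seed $\xi_j$ is drawn from $\mu$, conditioned on $P(\xi_j)$ lying in $V$ but not in the span of the earlier $P(\xi_i)$. The conditioning set has mass at least $s$. So the law of each $\xi_j$ is at most $(N/s)\mu$, and the vectors $P(\xi_j)$ form a basis of $V$.

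\subsection*{Proof of (iii)}

Let $P$ list $q_0,\dots,q_t$ and the given functions, so that $\ell\le4L$. Take $s=2bk$, and take $\{P\notin V\}$ as the exceptional set. We may assume $d\ge1$. Let $d'$ be the dimension of the projection of $V$ onto the $q$-coordinates. The rank to be bounded is $d-d'$. Let $\nu$ be the average of the laws of the $\xi_j$. Then $2bk\,\nu\le N\mu$. Let $\Sigma$ be the sum of $P$ over $b$ independent samples from $\nu$.

We first bound the atoms of $\Sigma$, by a Fourier argument in the manner of Hal\'asz~\cite{Hal}. Let $X,X'$ be independent values of $P$ under $\nu$. Write $\|\cdot\|$ for the distance to the nearest integer, and for $\theta\in[0,1)^\ell$ put
\[
\phi(\theta)=\E\,e^{2\pi i\theta\cdot X},\qquad
\psi(\theta)=\E\|\theta\cdot(X-X')\|^2 .
\]
Since $1-\cos2\pi x\ge8\|x\|^2$, we have $|\phi|^2\le1-8\psi$. Put $v_j=P(\xi_j)-P(\xi_1)$ for $2\le j\le d$. The law of each $\xi_j$ is at most $d$ times $\nu$, so the triangle inequality through an independent $X'$ gives $\E\|\theta\cdot v_j\|^2\le4d\,\psi(\theta)$. By Jensen's inequality,
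\[
|\phi(\theta)|^b\le e^{-4b\psi(\theta)}\le
\E\exp\Big(-\frac b{\ell^2}\sum_{j=2}^d\|\theta\cdot v_j\|^2\Big).
\]
The $v_j$ are linearly independent integer vectors. For uniform $\theta$, the numbers $\theta\cdot v_j$ are therefore independent and uniform modulo one. Integrating over $\theta$ shows that every atom of $\Sigma$ is at most $(2\ell/\sqrt b)^{d-1}$.

Next we show that $\Sigma$ is concentrated on few values. Its $q_0$-coordinate equals $b$. Together with $d'-1$ other $q$-coordinates, this determines all the $q$-coordinates. Each has variance at most $b/4$. By Chebyshev's inequality, with probability at least $3/4$ they are all within $\sqrt{b\ell}$ of their means, which leaves at most $(3\sqrt{b\ell})^{d'-1}$ possibilities. None of the given functions is $k$-free. So all the other coordinates of $\Sigma$ are predicted correctly from the $q$-coordinates, with probability at least $1-2L\delta=3/4$.

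Combining the two bounds,
\[
\tfrac12\le(3\sqrt{b\ell})^{d'-1}(2\ell/\sqrt b)^{d-1}
\le(6\ell^{3/2})^\ell\,b^{-(d-d')/2}.
\]
Hence $(d-d')\lg b\le C_1L\lg L$.

\subsection*{Proof of (iv)}

We may assume that the family is finite. Choose members $f_1,f_2,\dots$ greedily, so that each differs on mass greater than $\rho$ from every linear combination of the earlier ones. If $m$ can be chosen, they are independent outside every set of mass at most $\rho$.

Suppose instead that the choice stops at $\ell<m$. Every member $f$ then agrees, outside mass $\rho$, with some linear combination $\tilde f$ of $f_1,\dots,f_\ell$. Take the random basis for $P=(f_1,\dots,f_\ell)$ and $s=2m\rho$. For each $f$, the probability that $f=\tilde f$ at all the $\xi_j$ is at least $1-d\rho/s\ge1/2$. Some outcome of the basis therefore has this property for more than $2^{m-1}\ge2^d$ members. Two of them, $f$ and $f'$, take the same values at all the $\xi_j$. Then $\tilde f=\tilde f'$ wherever $P\in V$. So $f$ and $f'$ differ on mass at most $\ell s+2\rho\le(8L^2+2)\rho\le L^3\rho$, a contradiction.

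\end{document}
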